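# Stability of the Innovation-Saturated Extended Kalman Filter: Regional Nonlinear Bounds and the Logarithmic Cost of Large Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The innovation-saturated extended Kalman filter of Fang, Haile and Wang clips each innovation at an adaptive bound. Its known error estimate concerns noise-free linear plants, requires a matrix inequality at all times, and grows linearly with the outlier amplitude. We analyze the same filter in continuous and discrete time. For nonlinear plants, stable or not, that satisfy standard smoothness and covariance assumptions, an explicit condition on the adaptation gains yields a regional exponential error estimate. Above a fixed clipping level, the outlier amplitude enters only through a logarithmic recovery time. Fast adaptation therefore makes the bound independent of the amplitude, provided the initial error and noise are small and the outliers come in sufficiently sparse bursts that are either short or large throughout. For linear plants, a global exponential estimate holds exactly when the plant is asymptotically stable, and it then holds for every tuning and for unbounded outliers. Otherwise, periodic outliers on all sensors and arbitrarily small process noise can cause divergence. This construction shows that the logarithmic recovery time has the right order.

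**Index Terms:** Extended Kalman filter, measurement outlier, adaptive saturation, nonlinear stability, localization.

## I. Introduction

The extended Kalman filter (EKF) corrects its prediction in proportion to the innovation, so a faulty measurement can displace the estimate arbitrarily far. Fang, Haile and Wang [1], building on [2], proposed to saturate the innovation at a bound that shrinks when the innovation becomes very large. They call the result the innovation-saturated EKF (IS-EKF). They regarded exact stability conditions as out of reach and confined their analysis to noise-free linear plants. For outliers of amplitude at most $\mu$, their theorems give an asymptotic error of order $\sqrt{1+\mu^2}$, or of order $\mu$ under a further tuning condition, provided a time-varying matrix inequality holds.

*Literature review.* The closest results concern stubborn observers. Alessandri and Zaccarian [3] proved global exponential stability for linear plants. Astolfi, Alessandri and Zaccarian [4] showed that adaptive saturation preserves input-to-state stability of many nonlinear observers, including EKFs. The idea that a large adaptation gain makes saturation harmless comes from these papers. Their saturation bounds increase with the innovation, and the input-to-state estimate grows with the measurement error. They do not cover the shrinking bound of [1].

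A second line of work modifies the loss function. It provides convergence of an iterated update [5], bounded influence of one observation [6], [7], and mean-square boundedness of a correntropy-based filter [8]. A third line detects outliers or truncates their cost [9], [10]. It obtains amplitude-independent bounds for linear plants, using a separate detector or a moving-horizon optimization. We know of no stability theorem for the IS-EKF on a nonlinear or unstable plant.

*Statement of contribution.* We leave the filter unchanged and improve its theory in three ways.

1. We prove regional error estimates for nonlinear plants with bounded, Lipschitz Jacobians, positive definite $Q$, and filter covariance bounded above and below (Theorems 1 and 4). Scalar tuning conditions replace the matrix inequality. For small initial errors and noise, and suitable sparse bursts, we obtain bounds independent of $\mu$ from an adaptation rate of order $\log\mu$ (Corollaries 1 and 3).
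2. In the linear setting of [1], we show that a global exponential estimate holds if and only if the plant is asymptotically stable (Theorems 3 and 5). In that case neither a tuning condition nor a bound on the outliers is needed.
3. For the remaining linear plants, we construct diverging runs with small process noise and outliers on all sensors (Theorems 2 and 5). Along a one-parameter family of continuous-time tunings, an adaptation rate of order $\log\mu$ is thus both necessary and sufficient against short, separated bursts (Corollary 2).

The main new tools are estimates of how much correction is lost while the saturation bound recovers. We combine them with the usual Riccati Lyapunov function [11], [12] and with a balance between growth and decay periods, as used for denial-of-service attacks [13].

*Organization.* Sections II and III treat continuous and discrete time. Section IV applies the results to robot localization, and Section V concludes.

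*Notation:* $\|\cdot\|$ is the Euclidean or induced norm, $(s)_+=\max\{s,0\}$, and $\mathrm e$ is Euler's number. For a set of times, $|\cdot|$ denotes Lebesgue measure or cardinality. The index $i\in\{1,\dots,p\}$ labels measurement channels. All signals are measurable and locally bounded, and all estimates are deterministic.

## II. IS-EKF for Continuous-Time Systems

### A. IS-EKF Architecture

The plant is

$$\dot x_t=f(t,x_t)+w_t,\qquad y_t=h(t,x_t)+v_t+o_t,$$

with $x_t\in\mathbb R^n$, $y_t\in\mathbb R^p$, noises $w,v$, and outlier signal $o$, written $Dd$ in [1]. Let $A_t,C_t$ be the Jacobians of $f,h$ at $\hat x_t$, and let $Q\ge0$, $R>0$. The filter is

$$\dot{\hat x}_t=f(t,\hat x_t)+K_tu_t,\qquad K_t=P_tC_t^\top R^{-1},$$

$$\dot P_t=A_tP_t+P_tA_t^\top+Q-K_tRK_t^\top .$$

Here $r_t=y_t-h(t,\hat x_t)$, and $u_i$ is $r_i$ clipped to $[-\sqrt{\sigma_i},\sqrt{\sigma_i}]$. The bound evolves by

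$$\dot\sigma_i=-a_i\sigma_i+\gamma_{1,i}\varepsilon_i\mathrm e^{-\varepsilon_i},\qquad \dot\varepsilon_i=-b_i\varepsilon_i+\gamma_{2,i}r_i^2. \tag{1}$$

A *tuning* is a choice of positive parameters and initial values in (1). In the notation of [1], $a_i=-\lambda_{1,i}$ and $b_i=-\lambda_{2,i}$. Since $\varepsilon\mathrm e^{-\varepsilon}\le1/\mathrm e$,

$$\sigma_{i,t}\le\bar\sigma_i:=\max\{\sigma_{i,0},\ \gamma_{1,i}/(\mathrm e a_i)\}. \tag{2}$$

We write $e_t=\hat x_t-x_t$ and $z_t=h(t,x_t)-h(t,\hat x_t)$, so that $r=z+v+o$.

### B. Stability Analysis

*Nonlinear plants.* We use the following standard type of hypothesis [11], [12].

**Assumption 1.** The Jacobians of $f$ and $h$ in $x$ are bounded and Lipschitz, uniformly in time. There are constants $q,\pi_1,\pi_2>0$ such that $Q\ge qI$ and $\pi_1I\le P_t\le\pi_2I$ on all runs considered.

This holds for every detectable linear plant with $Q,P_0>0$ [15]. For nonlinear plants, the covariance bounds are a hypothesis. Put $W_t=(e_t^\top P_t^{-1}e_t)^{1/2}$.

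**Lemma 1.** Under Assumption 1 there are $\beta,c,g,m,\delta>0$, independent of the tuning, such that almost everywhere on $\{W\le\delta\}$,

$$\|z\|\le cW,\qquad \dot W\le-\beta W+g\|u-z\|+m\|w\|. \tag{3}$$

For a linear plant one may take $\delta=\infty$.

*Proof:* The first inequality follows from the bounds on the Jacobian of $h$ and on $P$. Taylor expansion gives

$$\dot e=(A-KC)e+K(u-z)-w+O(\|e\|^2).$$

By the Riccati equation,

$$\frac{d}{dt}W^2=-e^\top(P^{-1}QP^{-1}+C^\top R^{-1}C)e+2e^\top P^{-1}\big[K(u-z)-w+O(\|e\|^2)\big].$$

The first term is at most $-(q/\pi_2)W^2$. Divide by $2W$, set $\beta=q/(4\pi_2)$, and choose $\delta$ to absorb the remainder, which vanishes for a linear plant. On $\{W=0\}$ we have $\dot W=0$ almost everywhere. ∎

Below, $\beta,c,g,m,\delta$ may be any constants satisfying (3), and $H=gc$. The correction lost in channel $i$ is measured by

$$\psi_i=\big(\min\{|r_i|,|z_i|\}-\sqrt{\sigma_i}\big)_+ .$$

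**Lemma 2.** At every time,

$$|u_i-z_i|\le|z_i|+|v_i|+\min\{|o_i|,\sqrt{\sigma_i}\}.$$

If $o_i=0$, then also $|u_i-z_i|\le\psi_i+|v_i|$.

*Proof:* Drop the index. By symmetry assume $r\ge0$, so $u=\min\{r,\sqrt\sigma\}\ge0$. If $z\le u$, then $u-z\le\min\{r-z,\sqrt\sigma+|z|\}$, which gives both claims. If $z>u$, then $z-u\le|z|$, and

$$z-u=(z-r)_++\min\{r,z\}-u\le|r-z|+\psi .$$

These again give both claims. ∎

The next lemma needs neither smoothness of $r$ nor a lower bound on the initial value of $\sigma$.

**Lemma 3.** Let $\omega\ge\max\{a_i,b_i\}$ and $0\le t_1-t_0\le1/\omega$. Suppose that $|z_i|\le Z$ on $[t_0,t_1]$ and that $\varepsilon_i\le4$ on a measurable set $\mathcal G\subset[t_0,t_1]$. Then

$$\int_{\mathcal G}\psi_i\,dt\le\frac Z\omega\left(\frac{3\mathrm e^6\omega^2}{\gamma_{1,i}\gamma_{2,i}}\right)^{1/3}. \tag{4}$$

*Proof:* Drop the index, assume $Z>0$, and put $S(t)=\int_{\mathcal G\cap[t_0,t]}\psi$. Since $\psi\le|r|$, equation (1) and the Cauchy–Schwarz inequality give

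$$\varepsilon_t\ge\gamma_2\mathrm e^{-1}\int_{t_0}^tr_s^2\,ds\ge\gamma_2\mathrm e^{-1}\omega S(t)^2.$$

Using $\dot S\le Z\mathbf 1_{\mathcal G}$, we obtain

$$\sigma_t\ge\gamma_1\mathrm e^{-5}\int_{\mathcal G\cap[t_0,t]}\varepsilon_s\,ds\ge\frac{\gamma_1\gamma_2\omega}{\mathrm e^6Z}\int_{t_0}^tS^2\dot S\,ds=\frac{\gamma_1\gamma_2\omega}{3\mathrm e^6Z}S(t)^3.$$

Whenever $S(t)$ is at least the right side of (4), this forces $\sigma_t\ge Z^2$ and hence $\psi_t=0$. So $S$ cannot exceed that value. ∎

To record the aftereffect of outliers, define

$$\dot\eta_i=-b_i\eta_i+\gamma_{2,i}o_i^2,\quad\eta_{i,0}=\varepsilon_{i,0},\qquad \mathcal B=\{t:\ o_t\ne0\ \text{ or }\ \max_i\eta_{i,t}>1\}.$$

The *blackout set* $\mathcal B$ depends only on the outliers and the tuning. Also put

$$\Delta=\min_i\sqrt{b_i/\gamma_{2,i}},\qquad \delta_*=\min\{\delta,\Delta/(2c)\},$$

$$\nu=m\|w\|+g\|v\|+g\sum_i\min\{|o_i|,\sqrt{\sigma_i}\}. \tag{5}$$

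**Theorem 1.** Let Assumption 1 hold. Choose $\beta_0\in(0,\beta)$ and set $\kappa^2=10^7\big(pH/(\beta-\beta_0)\big)^3$. Suppose that $\|v_t\|\le\Delta/2$ and that, for some $\omega$ and all $i$,

$$\omega\ge\max\{\beta,H,a_i,b_i\},\qquad\gamma_{1,i}\gamma_{2,i}\ge\kappa^2\omega^2. \tag{6}$$

Put $\Psi(t,s)=\exp\big(-\beta_0(t-s)+H|\mathcal B\cap[s,t]|\big)$. For every outlier signal, as long as $W\le\delta_*$ on $[0,t]$,

$$W_t\le3\Psi(t,0)W_0+11\int_0^t\Psi(t,s)\nu_s\,ds. \tag{7}$$

In particular, (7) holds for all $t$ if its right side, with $\sigma_i$ replaced by $\bar\sigma_i$, stays strictly below $\delta_*$.

*Proof:* While $W\le\delta_*$, we have $|z_i+v_i|\le\Delta$. Minkowski's inequality in the integral formula for $\varepsilon_i$ gives

$$\sqrt{\varepsilon_i}\le\sqrt{\eta_i}+\Delta\sqrt{\gamma_{2,i}/b_i}\le\sqrt{\eta_i}+1.$$

Thus $\varepsilon_i\le4$ outside $\mathcal B$. Lemmas 1 and 2 give both $\dot W\le HW+\nu$ and

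$$\dot W\le(-\beta+H\mathbf 1_{\mathcal B})W+\nu+g\mathbf 1_{\mathcal B^c}\sum_i\psi_i. \tag{8}$$

Consider a window $[t_0,t_1]\subset[0,t]$ of length at most $1/\omega$. Put $J=\int_{t_0}^{t_1}\nu$ and $Y=W_{t_0}+J$. The first differential inequality gives $W\le\mathrm eY$ on the window, so Lemma 3 applies with $Z=c\,\mathrm eY$.

Let $\Phi$ be defined like $\Psi$, with $\beta$ in place of $\beta_0$. Within the window, $\mathrm e^{-1}\le\Phi\le\mathrm e$. Integrating (8) yields

$$W_{t_1}\le\Phi(t_1,t_0)W_{t_0}+\mathrm eJ+\frac{\mathrm e^2pH}{\omega}\left(\frac{3\mathrm e^6}{\kappa^2}\right)^{1/3}Y.$$

Since $3\mathrm e^{15}<10^7$, the last term is at most $(\beta-\beta_0)Y/(\mathrm e\omega)$. Therefore

$$W_{t_1}\le\mathrm e^{(\beta-\beta_0)/\omega}\,\Phi(t_1,t_0)W_{t_0}+4J. \tag{9}$$

The coefficient of $W_{t_0}$ equals $\Psi(t_1,t_0)$ on a window of length $1/\omega$. On a shorter window it is at most $\mathrm e\,\Psi(t_1,t_0)$.

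Partition $[0,t]$ into windows of length $1/\omega$, except that the first may be shorter, and iterate (9). If $s$ lies in a window ending at $t_j$, then $\Psi(t,t_j)\le\mathrm e\,\Psi(t,s)$. As $\mathrm e<3$ and $4\mathrm e<11$, this proves (7). For the last assertion, apply (7) at the first time when $W=\delta_*$ to reach a contradiction. ∎

We say that $o$ has *type* $(\tau,T,\mu)$, where $0<\tau<T$, if $|o_i|\le\mu$ and $o$ vanishes outside bursts of duration at most $\tau$ whose starting times are at least $T$ apart. It is *gross at level* $\mu_0$ if, in each burst, each channel has either $o_i=0$ throughout or $|o_i|\ge\mu_0$ throughout. For $\Delta>0$ and $\omega\ge\max\{\beta,H\}$, consider the tuning

$$a_i=b_i=\omega,\quad\gamma_{1,i}=\kappa^2\Delta^2\omega,\quad\gamma_{2,i}=\omega/\Delta^2,\quad\sigma_{i,0}\le\kappa^2\Delta^2,\quad\varepsilon_{i,0}\le1. \tag{10}$$

**Corollary 1.** Let Assumption 1 and (10) hold, with $\|w\|\le\bar w$ and $\|v\|\le\bar v\le\Delta/2$. Let $o$ have type $(\tau,T,\mu)$ with $\mu\ge\Delta$. Suppose that $\ell$ satisfies

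$$\ell\ge\frac2\omega\log\frac\mu\Delta,\qquad\alpha:=\beta_0-\frac{H(\tau+\ell)}T>0.$$

Set $\tau_e=\tau$. If $o$ is gross at level $\mu_0\ge2\Delta$, one may instead set $\tau_e=3/\omega+\tau\exp(-\mu_0^2/(28\Delta^2))$. Then, for all $t$,

$$W_t\le\mathrm e^{H(\tau+\ell)}\left[3\mathrm e^{-\alpha t}W_0+\frac{11(m\bar w+g\bar v)}\alpha+11\Big(2+\frac1{\alpha T}\Big)gp\kappa\Delta\tau_e\right], \tag{11}$$

provided the right side at $t=0$ is less than $\delta_*$.

*Proof:* We argue up to the first time when $W=\delta_*$. Since $\eta_i\le\mu^2/\Delta^2$, the set $\mathcal B$ lies within the bursts prolonged by $\ell$. Hence $|\mathcal B\cap[s,t]|\le(\tau+\ell)(1+(t-s)/T)$, and

$$\Psi(t,s)\le\mathrm e^{H(\tau+\ell)}\mathrm e^{-\alpha(t-s)}.$$

We claim that $\int\sqrt{\sigma_i}\le\kappa\Delta\tau_e$ over each burst that corrupts channel $i$. For $\tau_e=\tau$ this follows from (2).

In a gross burst starting at $t_j$, we have $|r_i|\ge\mu_0/2$. Thus $\varepsilon_i\ge\mu_0^2/(7\Delta^2)$ from time $t_j+1/\omega$ until the burst ends. Since $\varepsilon\mathrm e^{-\varepsilon}\le\mathrm e^{-\varepsilon/2}$,

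$$\sqrt{\sigma_{i,s}}\le\kappa\Delta\left[\mathrm e^{-(\omega(s-t_j)-1)_+/2}+\mathrm e^{-\mu_0^2/(28\Delta^2)}\right].$$

Integration proves the claim.

The maxima of $\mathrm e^{-\alpha(t-s)}$ over the parts of the bursts in $[0,t]$ sum to at most $1+(1-\mathrm e^{-\alpha T})^{-1}\le2+1/(\alpha T)$. Substitution in (7) gives (11). In particular, $W$ never reaches $\delta_*$. ∎

For fixed $\ell>0$, (11) is the same bound for every $\mu\le\Delta\mathrm e^{\omega\ell/2}$. Gross bursts may have any fixed duration, as long as $\tau/T<\beta_0/H$. For fixed admissible $\ell$, their additive contribution tends to zero as $\omega,\mu_0\to\infty$.

**Remark 1.** Persistent bounded outliers can be included in $v$. Consider any detectable noise-free linear plant with $Q,P_0>0$ and $\|Dd_t\|\le\mu$. For $\Delta$ large relative to $\mu$ and $W_0$, (7) and (10) give

$$W_t\le3\mathrm e^{-\beta_0t}W_0+11g\mu/\beta_0 .$$

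This extends the form of [1, Corollary 1] semiglobally to unstable plants.

**Remark 2.** A lower bound on $\gamma_1\gamma_2/(ab)$ cannot be avoided. Take the scalar plant $\dot x=Ax$, $y=x$, with $A>0$ and steady gain $K$. Suppose $\kappa_0:=\sqrt{\gamma_1\gamma_2/(ab)}<A/K$, and start with $e_0>0$, $\varepsilon_0\le\gamma_2e_0^2/b$ and $\sigma_0\le\kappa_0^2e_0^2$. While $e$ increases, (1) gives $\sqrt\sigma\le\kappa_0e$, so $\dot e\ge(A-K\kappa_0)e>0$. Arbitrarily small errors therefore diverge.

*Linear plants.* Now let $f=Ax$ and $h=Cx$. As in [1], assume that $(A,C)$ is detectable and $(A,Q^{1/2})$ is stabilizable. Then $P_t$ converges [15], so $K_t\to K_\infty$ and $\|K_t\|\le\bar K$ for some $\bar K>0$. The error satisfies

$$\dot e=Ae+K_tu-w. \tag{12}$$

Outliers may occur in every channel.

**Theorem 2.** Suppose $A$ is not Hurwitz. Fix any tuning, $\bar w>0$ and $0<\tau<T$. Put

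$$\varsigma=\frac{\bar w}{2\bar K\sqrt p},\qquad E_i=\max\Big\{1,\ 2\log\frac{3\gamma_{1,i}}{a_i\varsigma^2}\Big\}.$$

Suppose that, for all $i$,

$$\mu^2\ge\max\left\{\frac{6\gamma_{1,i}}{\gamma_{2,i}\varsigma^2},\ \frac{2b_iE_i\,\mathrm e^{b_i(T-\tau)}}{\gamma_{2,i}(1-\mathrm e^{-b_i\tau})}\right\}. \tag{13}$$

Then there are an outlier signal of type $(\tau,T,\mu)$ and a noise $\|w\|\le\bar w$ for which $\|e_t\|\to\infty$, although $e_0=0$ and $v=0$.

*Proof:* First keep $w=o=0$. Then $e=0$ and every $\sigma_i$ tends to zero. Move the time origin to a moment when $\sigma_i\le\varsigma^2/3$ for all $i$.

Let $A\xi=(\chi+\mathrm i\varphi)\xi$ with $\chi\ge0$ and $\|\xi\|=1$, taking $\xi$ real if $\varphi=0$. Prescribe the path

$$e_t^*=\frac{\bar w}2\,\mathrm{Re}(\xi\mathrm e^{\mathrm i\varphi t})\int_0^t\mathrm e^{\chi s}\,ds.$$

Then $\dot e^*-Ae^*=(\bar w/2)\,\mathrm{Re}(\xi\mathrm e^{\mathrm i\varphi t})$ has norm at most $\bar w/2$. Moreover $\|e_t^*\|\to\infty$, because $\mathrm{Re}\,\xi$ and $\mathrm{Im}\,\xi$ are linearly independent when $\varphi\ne0$.

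On each interval $[jT,jT+\tau]$, $j\ge0$, set $o_i=\pm\mu$ with the sign of $-(Ce^*)_i$, choosing $+$ at zeros. Set $o=0$ elsewhere. Compute $\varepsilon,\sigma,u$ from $r=-Ce^*+o$, and define $w=K_tu-(\dot e^*-Ae^*)$. By uniqueness, $e=e^*$. It remains to prove $\sigma_i\le\varsigma^2$, which implies $\|w\|\le\bar w$.

Drop the index. During a burst $|r|\ge\mu$, so (13) gives $\dot\varepsilon\ge\gamma_2\mu^2/2$ whenever $\varepsilon\le E$. At the end of each burst,

$$\varepsilon\ge\gamma_2\mu^2(1-\mathrm e^{-b\tau})/b\ge E\mathrm e^{b(T-\tau)}.$$

Thus $\varepsilon<E$ can occur only on an initial part of the first burst. That part contributes at most

$$\frac{2\gamma_1}{\gamma_2\mu^2}\int_0^\infty\varepsilon\mathrm e^{-\varepsilon}\,d\varepsilon\le\frac{\varsigma^2}3$$

to $\sigma$. All later times contribute at most $(\gamma_1/a)\mathrm e^{-E/2}\le\varsigma^2/3$. Adding the initial value finishes the proof. ∎

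**Corollary 2.** Let $A$ be non-Hurwitz and $Q,P_0>0$, and use (10) with fixed $\Delta$. Fix $T$ and sufficiently small $\tau,\bar w>0$. Let $\mu_*(\omega)$ be the supremum of the amplitudes $\mu$ for which the error is bounded whenever $e_0=0$, $v=0$, $\|w\|\le\bar w$ and $o$ has type $(\tau,T,\mu)$. Then

$$\Delta\mathrm e^{\omega\tau/2}\le\mu_*(\omega)\le L\mathrm e^{\omega(T-\tau)/2},$$

with $L$ independent of $\omega$. In particular, $\log\mu_*(\omega)=\Theta(\omega)$ as $\omega\to\infty$.

*Proof:* For the lower bound, apply Corollary 1 with $\ell=\tau_e=\tau$. Its smallness conditions hold for small $\tau,\bar w$, uniformly in $\omega$. For the upper bound, apply Theorem 2. Under (10), the ratios $\gamma_1/a$, $\gamma_1/\gamma_2$ and $b/\gamma_2$ do not depend on $\omega$, and $1-\mathrm e^{-\omega\tau}\ge1-\mathrm e^{-\beta\tau}$. ∎

**Theorem 3.** For the linear plant and any tuning, the following are equivalent.

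- (a) $A$ is Hurwitz.
- (b) There are $L,\alpha>0$ such that $\|e_t\|\le L(\mathrm e^{-\alpha t}\|e_0\|+1+\sup\|w\|)$ for all $e_0,w,v,o$.
- (c) A bound of the form in (b) holds for all $e_0$ when $w$, $v$ and $o$ vanish.
- (d) For some $\bar w>0$, the error is bounded whenever $e_0=0$, $v=0$, $\|w\|\le\bar w$ and $o$ is bounded.

If these hold and $w=0$, then for arbitrary $v$ and $o$,

$$\limsup_{t\to\infty}\|e_t\|\le\sum_i\sqrt{\frac{\gamma_{1,i}}{\mathrm e a_i}}\int_0^\infty\|\mathrm e^{As}K_{\infty,i}\|\,ds, \tag{14}$$

where $K_{\infty,i}$ is the $i$-th column of $K_\infty$.

*Proof:* By (2), $K_tu$ is bounded independently of the data. Variation of constants in (12) gives (a)⇒(b). It also gives (14), since $\limsup\sigma_i\le\gamma_{1,i}/(\mathrm e a_i)$. Clearly (b) implies (c) and (d), and Theorem 2 gives (d)⇒(a).

Under (c), fix $t$. The vector $e_t-\mathrm e^{At}e_0$ is bounded independently of $e_0$. Divide by $\|e_0\|$ and let $e_0$ tend to infinity along each ray. This gives $\|\mathrm e^{At}\|\le L\mathrm e^{-\alpha t}$, hence (a). ∎

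**Remark 3.** The estimate in [1, Theorem 1] implies (c), so that theorem applies only to Hurwitz plants. Theorem 3 covers all of them and removes $\mu$ from the bound. For small $\mu$, the bound in [1] may still be numerically smaller when it applies. The implication (a)⇒(b) is elementary and has an analogue in [7], while (c)⇒(a) reflects a classical limitation of bounded feedback [14].

## III. IS-EKF for Discrete-Time Systems

### A. IS-EKF Architecture

The plant is now $x_{k+1}=f_k(x_k)+w_k$, $y_k=h_k(x_k)+v_k+o_k$. Writing $P_k$ for the predicted covariance, the filter is

$$\hat x_{k|k}=\hat x_{k|k-1}+K_ku_k,\qquad\hat x_{k+1|k}=f_k(\hat x_{k|k}),$$

$$K_k=P_kC_k^\top(C_kP_kC_k^\top+R)^{-1},\qquad P_{k+1}=A_k(I-K_kC_k)P_kA_k^\top+Q.$$

The Jacobians $A_k$ and $C_k$ are evaluated at $\hat x_{k|k}$ and $\hat x_{k|k-1}$, respectively. We define $e,z,r,u,W,\psi$ as before, using $\hat x_{k|k-1}$. With $0<\lambda_{1,i},\lambda_{2,i}<1$,

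$$\sigma_{i,k+1}=\lambda_{1,i}\sigma_{i,k}+\gamma_{1,i}\varepsilon_{i,k}\mathrm e^{-\varepsilon_{i,k}},\qquad\varepsilon_{i,k+1}=\lambda_{2,i}\varepsilon_{i,k}+\gamma_{2,i}r_{i,k}^2. \tag{15}$$

The arXiv version of [1] prints $\gamma_{2,i}$ in the first recursion and a linear output in the second. We use $\gamma_{1,i}$, as its proof does, and the nonlinear innovation. Again $\sigma_i$ is bounded independently of the data.

### B. Stability Analysis

Assumption 1 is now imposed on $f_k,h_k,P_k$. Unlike [1, Theorem 2], our results do not require invertible dynamics.

**Lemma 4.** Under Assumption 1 there are $\rho\in(0,1)$ and $c,g,m,\delta>0$, independent of the tuning, such that $W_k\le\delta$ implies

$$\|z_k\|\le cW_k,\qquad W_{k+1}\le\rho W_k+g\|u_k-z_k\|+m\|w_k\|.$$

For a linear plant one may take $\delta=\infty$.

*Proof:* The bound on $z_k$ is as before. Put $F=A_k(I-K_kC_k)$. The Joseph form of the covariance update gives

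$$FP_kF^\top\le P_{k+1}-Q\le(1-q/\pi_2)P_{k+1}.$$

Hence $\|P_{k+1}^{-1/2}FP_k^{1/2}\|\le\sqrt{1-q/\pi_2}$.

Drop the index $k$ and set $e^\circ=e+Kz$. Then $e^\circ=O(\|e\|)$ and $e^\circ=(I-KC)e+O(\|e\|^2)$. Since $\hat x_{k|k}=x+e^\circ+K(u-z)$, the assumptions on the Jacobian of $f$ give

$$f(\hat x_{k|k})-f(x+e^\circ)=O(\|u-z\|),$$

$$f(x+e^\circ)-f(x)=Ae^\circ+O\big(\|e^\circ\|(\|e^\circ\|+\|u-z\|)\big).$$

Therefore $e_{k+1}=Fe+O(\|e\|^2)+O((1+\|e\|)\|u-z\|)-w$. Choose $\rho\in(\sqrt{1-q/\pi_2},1)$ and then $\delta$ small. For a linear plant, $e_{k+1}=Fe+AK(u-z)-w$ exactly. ∎

Define $\eta_{i,k+1}=\lambda_{2,i}\eta_{i,k}+\gamma_{2,i}o_{i,k}^2$ with $\eta_{i,0}=\varepsilon_{i,0}$, and put $\Delta^2=\min_i(1-\lambda_{2,i})/\gamma_{2,i}$. Define $\mathcal B,\delta_*,\nu$ as in Section II.

Fix $G>1$ with $G\ge\rho+gc$, a target rate $\rho_0\in(\rho,1)$, and $\lambda\in(0,1)$. Choose an integer $N$ with $2(G/\rho)^{2p}\le(\rho_0/\rho)^N$, and set

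$$\zeta=\frac{\rho^N}{NG^Ngp},\qquad\kappa=\frac{\mathrm e^2cG^N}{\zeta\lambda^{N/2}}.$$

**Theorem 4.** Let Assumption 1 hold. Suppose $\|v_k\|\le\Delta/2$, $\lambda_{1,i}\ge\lambda$ and $\gamma_{1,i}\gamma_{2,i}\ge\kappa^2$. Put $\Psi(k,j)=\rho_0^{k-j}(G/\rho)^{|\mathcal B\cap[j,k)|}$. If $W_l\le\delta_*$ for all $l<k$, then for $0\le j\le k$,

$$W_k\le2(G/\rho)^N\Big[\Psi(k,j)W_j+\sum_{l=j}^{k-1}\Psi(k,l+1)\nu_l\Big]. \tag{16}$$

*Proof:* Lemmas 2 and 4 give

$$W_{l+1}\le GW_l+\nu_l. \tag{17}$$

Minkowski's inequality again gives $\sqrt{\varepsilon_{i,l+1}}\le\sqrt{\eta_{i,l+1}}+1$. If $l\notin\mathcal B$, then $\eta_{i,l+1}\le1$, so $\varepsilon_{i,l+1}\le4$.

Consider a window $[k_0,k_1)\subset[j,k)$ of at most $N$ steps. Put $J=\sum_{l=k_0}^{k_1-1}\nu_l$ and $Y=W_{k_0}+J$. By (17), $|z_{i,l}|\le cG^NY$ in the window.

Call $l\notin\mathcal B$ *exceptional for channel $i$* if $\psi_{i,l}>\zeta Y$. In that case $\gamma_{2,i}\zeta^2Y^2\le\varepsilon_{i,l+1}\le4$. For every $l'\ge l+2$ in the window, (15) gives

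$$\sigma_{i,l'}\ge\lambda^N\mathrm e^{-4}\gamma_{1,i}\gamma_{2,i}\zeta^2Y^2\ge(cG^NY)^2,$$

so $\psi_{i,l'}=0$. Each channel thus has at most two exceptional steps, and the window has at most $2p$.

Use (17) at exceptional steps and on $\mathcal B$. At every other step, Lemmas 2 and 4 give $W_{l+1}\le\rho W_l+\nu_l+gp\zeta Y$. With $\Phi=\rho^{k_1-k_0}(G/\rho)^{|\mathcal B\cap[k_0,k_1)|}$, we obtain

$$W_{k_1}\le(G/\rho)^{2p}\Phi W_{k_0}+G^NJ+NG^Ngp\zeta Y.$$

The last term equals $\rho^NY\le\Phi W_{k_0}+J$. Hence

$$W_{k_1}\le(\rho_0/\rho)^N\Phi W_{k_0}+2G^NJ.$$

The coefficient of $W_{k_0}$ is $\Psi(k_1,k_0)$ on a window of $N$ steps, and at most $(\rho_0/\rho)^N\Psi(k_1,k_0)$ on a shorter one. Iterate over a partition of $[j,k)$ in which only the first window may be shorter. For $l$ in a window ending at $k_1$, use $\Psi(k,k_1)\le\rho^{-N}\Psi(k,l+1)$. This proves (16). ∎

The threshold $\kappa$ does not depend on $\lambda_{2,i}$. We may therefore fix $\Delta$, $\sigma_{i,0}$ and $\varepsilon_{i,0}\le1$, and use the tunings

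$$\lambda_{1,i}=\lambda,\quad\lambda_{2,i}=\lambda_2\le\tfrac12,\quad\gamma_{1,i}=2\kappa^2\Delta^2,\quad\gamma_{2,i}=(1-\lambda_2)/\Delta^2. \tag{18}$$

**Corollary 3.** Under Assumption 1 and (18), there are $L\ge1$ and $\theta\in(0,1)$, independent of $\lambda_2$ and of the signals, with the following property.

Let $\|w\|\le\bar w$, $\|v\|\le\bar v\le\Delta/2$, and $|o_i|\le\mu$ with $\mu\ge\Delta$. Put

$$\ell=\left\lceil\frac{2\log(\mu/\Delta)}{\log(1/\lambda_2)}\right\rceil .$$

Suppose the outliers come in bursts of at most $\tau$ steps, each preceded by at least $\ell+n_0$ outlier-free steps. Assume either that $\tau\le2$, and set $\chi=0$, or that $o$ is gross at level $\mu_0\ge2\Delta$, and set $\chi=\exp(-\mu_0^2/(32\Delta^2))$. Then, for all $k$,

$$W_k\le L\big[\theta^kW_0+G^{\tau+\ell}(\bar w+\bar v+\theta^{n_0}+\chi)\big], \tag{19}$$

provided the right side at $k=0$ is at most $\delta_*$. If $\lambda_2\le(\Delta/\mu)^2$, then $\ell\le1$, and the bound is uniform in $\mu$.

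*Proof:* We use induction on $k$, assuming $W_l\le\delta_*$ for $l<k$. Choose $\theta<1$ with $\theta^2>\max\{1/2,\lambda,\rho_0^2\}$. All implied constants below are independent of $\lambda_2$ and the signals.

As before, $\mathcal B$ lies within the bursts prolonged by $\ell$ steps. Let $k'$ be $0$ or the first step after a prolonged burst. Up to the start $k''\ge k'+n_0$ of the next burst, if there is one, (16) gives

$$W_l=O(\rho_0^{l-k'}W_{k'}+\bar w+\bar v). \tag{20}$$

On this stretch $|r_{i,l}|\le cW_l+\bar v$, and

$$\varepsilon_{i,l+1}\le\tfrac12\varepsilon_{i,l}+r_{i,l}^2/\Delta^2,\qquad\sigma_{i,l+1}\le\lambda\sigma_{i,l}+\gamma_{1,i}\varepsilon_{i,l}.$$

The values of $W,\varepsilon_i,\sigma_i$ at $k'$ are uniformly bounded. Solving these linear recursions shows that $W_{k''}$, $\sqrt{\sigma_{i,k''}}$ and $\sqrt{\sigma_{i,k''+1}}$ are all $O(X)$, where $X=\bar w+\bar v+\theta^{n_0}$. This controls the saturation bound throughout a burst of at most two steps.

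In a longer gross burst, a corrupted channel has $\varepsilon_i\ge\mu_0^2/(8\Delta^2)$ after the first step. The input to its $\sigma$-recursion is then at most $\gamma_{1,i}\chi^2$, so $\sqrt{\sigma_i}=O(X+\chi)$ throughout the burst.

In both cases $\nu_l=O(X+\chi)$ on the prolonged burst. By (17), $W_l=O(G^{\tau+\ell}(X+\chi))$ there and at the following step. Together with (20), this proves (19) and closes the induction. ∎

Now let the plant be linear, with the same detectability and stabilizability assumptions as before. Then $e_{k+1}=Ae_k+AK_ku_k-w_k$, and $\|AK_k\|\le\bar K$ for some $\bar K>0$ [16].

**Theorem 5.** For every tuning, statements (a)–(d) of Theorem 3 remain equivalent in discrete time, with (a) replaced by "$A$ has spectral radius less than one."

If the spectral radius is at least one, fix $\bar w>0$ and an integer $T\ge1$, and put $\varsigma=\bar w/(2\bar K\sqrt p)$. Suppose that, for all $i$,

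$$\gamma_{2,i}\lambda_{2,i}^{T-1}\mu^2\ge E_i:=\max\Big\{1,\ 2\log\frac{3\gamma_{1,i}}{(1-\lambda_{1,i})\varsigma^2}\Big\}. \tag{21}$$

Then outliers with $|o_i|=\mu$ at every $T$-th step from some time on, together with a noise $\|w\|\le\bar w$, can produce $\|e_k\|\to\infty$ with $e_0=0$ and $v=0$.

*Proof:* Keep all inputs zero until $\sigma_i+\gamma_{1,i}\varepsilon_i\le2\varsigma^2/3$ for every $i$, and reset the time origin. Let $\xi$ be a unit eigenvector for an eigenvalue $\varrho\mathrm e^{\mathrm i\varphi}$ with $\varrho\ge1$, chosen real if the eigenvalue is real. Put

$$e_k^*=\frac{\bar w}2\,\mathrm{Re}(\xi\mathrm e^{\mathrm i\varphi k})\sum_{l=0}^{k-1}\varrho^{\,l}.$$

Then $\|e_k^*\|\to\infty$ and $\|e_{k+1}^*-Ae_k^*\|\le\bar w/2$.

At multiples of $T$, take $o_i=\pm\mu$ with the sign of $-(Ce^*)_i$, and compute $\varepsilon,\sigma,u$ from $r=-Ce^*+o$. By (21), $\varepsilon_{i,k}\ge E_i$ for all $k\ge1$. Hence

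$$\sigma_{i,k}\le\frac{2\varsigma^2}3+\frac{\gamma_{1,i}\mathrm e^{-E_i/2}}{1-\lambda_{1,i}}\le\varsigma^2.$$

The noise $w_k=AK_ku_k-(e_{k+1}^*-Ae_k^*)$ therefore has norm at most $\bar w$ and produces $e=e^*$. This also proves (d)⇒(a).

Since $AK_ku_k$ is uniformly bounded, summing the error recursion gives (a)⇒(b), and (b) implies (c) and (d). Under (c), letting $e_0$ tend to infinity along rays gives $\|A^k\|\le L\mathrm e^{-\alpha k}$, hence (a). ∎

## IV. Application Example

The wheeled robot simulated in [1] has position $(p_x,p_y)$ and real-valued heading $\phi$, all of which are measured. With sampling period $T_s$, known speed $|V_k|\le\bar V$ and known turning input $\Omega_k$,

$$f_k(x)=\big(p_x+T_sV_k\cos\phi,\ \ p_y+T_sV_k\sin\phi,\ \ \phi+T_s\Omega_k\big),\qquad h_k(x)=x.$$

All eigenvalues of its Jacobian equal one. By Theorem 5, the global estimate of [1] cannot hold even for a frozen linearization.

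Assumption 1 does hold on every run when $Q,P_0>0$. The Jacobian has norm at most $1+T_s\bar V$ and Lipschitz constant at most $T_s\bar V$. Since $C_k=I$, the updated covariance is $(P_k^{-1}+R^{-1})^{-1}\le R$. Consequently,

$$Q\le P_{k+1}\le(1+T_s\bar V)^2\|R\|I+Q$$

whatever the measurements are. Theorem 4 and Corollary 3 thus apply to the nonlinear robot with no unverified covariance hypothesis. Under (18), they cover gross GPS or compass bursts of any fixed duration, provided the bursts are sufficiently large and separated and the initial error and noise are sufficiently small.

The divergence construction also applies. Prescribe $e_k^*=(\bar wk/2,0,0)$ and corrupt only the first channel, so that the other innovations vanish. This path is produced by

$$w_k=f_k(x_k+e_k^*+K_ku_k)-f_k(x_k)-e_{k+1}^*.$$

Since $f_k(x+e_k^*)=f_k(x)+e_k^*$, we have $\|w_k\|\le\bar w/2+(1+T_s\bar V)\|K_k\|\,\|u_k\|$. The proof of Theorem 5 now goes through with $\bar K$ an upper bound for $(1+T_s\bar V)\|K_k\|$.

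For that channel, [1] uses $(\lambda_1,\lambda_2,\gamma_1,\gamma_2)=(0.5,0.1,100,9)$. With $\varsigma=0.01$, $\mu=100$ and $T=4$, condition (21) reads $90\ge2\log(6\cdot10^6)\approx31.2$. After a quiet period, one outlier of size $100$ in every four samples can therefore hold the clipping level at or below $0.01$ forever.

**Remark 4.** The sufficient values of $\kappa$ are conservative, and we do not claim that they certify the numerical tuning of [1]. Conditions (18) and (21) nevertheless point to the same design rule for this robot: $\log(1/\lambda_2)$ should grow in proportion to the logarithm of the largest expected outlier.

## V. Conclusion

Under standard EKF assumptions and explicit gain conditions, the IS-EKF satisfies a regional exponential error estimate on nonlinear plants, including unstable ones. A large outlier costs a clipped correction and a recovery period logarithmic in its amplitude. On linear plants that are not asymptotically stable, repeated recovery periods can disable the correction permanently. On stable linear plants, every tuning tolerates arbitrary outliers. We have not determined the best gain threshold, nor classified plain boundedness for marginal plants without process noise.
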